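# A Short Convergence Proof for the Stable Weaver Algorithm in Incomplete Multinomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Zhang & Yin (2019): the stable weaver algorithm strictly increases the incomplete multinomial likelihood at every nonstationary point, its iterates stay in a compact set, and all their limit points are stationary. The proof pairs the update with the same update run backwards. After one application of the Cauchy–Schwarz inequality and one of $\log z\le z-1$, all terms cancel. There is no surrogate function to maximize, and no general convergence theorem is invoked. The argument covers real-valued counts and arbitrary nonnegative design matrices.

## 1. Introduction

Categorical responses are often recorded with a loss of information. A response may be known only to lie in a set $C$ of categories, and it may have been drawn from a restricted set $A\supseteq C$. Its probability is then $p(C)/p(A)$, where $p(C)=\sum_{k\in C}p_k$. Paired comparisons, rankings, and censored and truncated samples all give rise to such factors. Their product, for $K\ge2$ categories, is a special case of

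$$
L(\boldsymbol p)=\prod_{k=1}^K p_k^{a_k}\prod_{j=1}^q(\boldsymbol\delta_j^\intercal\boldsymbol p)^{b_j},\tag{1}
$$

where

- $\boldsymbol p$ ranges over the open simplex $\Theta=\{\boldsymbol p>\mathbf 0:\mathbf 1^\intercal\boldsymbol p=1\}$;
- $a_k\ge0$ and $b_j\in\mathbb R$ are counts, not necessarily integers, with negative values coming from truncation;
- each $\boldsymbol\delta_j=(\Delta_{1j},\dots,\Delta_{Kj})^\intercal$ is a nonzero vector with nonnegative entries;
- $s=\sum_k a_k+\sum_j b_j\ge0$ is the number of untruncated observations.

Zhang & Yin (2019) introduced the stable weaver algorithm for maximizing $\ell=\log L$. Their main result is a convergence theorem (their Theorem 4), which rests on a strict ascent theorem (their Theorem 2). We prove both from first principles under the original assumptions.

Section 2 reviews earlier arguments, and Section 3 states the algorithm and the theorems. The complete proofs are in Sections 4.1 and 4.2. The remainder of Section 4 treats variants and compares the proof with the standard one.

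## 2. Related Work

Iterations of this kind are usually analyzed by minorization–maximization (MM). Hunter (2004) treated generalized Bradley–Terry models by bounding the negative logarithms with tangents, proving upper compactness, and applying Lyapunov's theorem (Lange, 1995). Huang et al. (2006) studied a coordinatewise update for comparisons between teams. Positive logarithms of sums are customarily split by Jensen's inequality, as in De Pierro (1993). Zhang & Yin (2019) identified their iteration as an MM algorithm and followed Hunter's plan. Our Section 4.2 follows that plan too, with an explicit bound for compactness and with the classical Lyapunov argument written out.

The closest precedent for our ascent argument concerns a different objective, the Itakura–Saito divergence. Cao et al. (1999) proved monotonicity of a multiplicative update for it by combining the convexity of $1/z$ with a tangent to the logarithm. Févotte & Idier (2011) developed the related principle of majorization–equalization, in which a step leaves a bound unchanged instead of optimizing it. The cancellation below is an instance of that principle. Zhao (2025) used a matrix Cauchy–Schwarz inequality to simplify a monotonicity proof in optimal design. Chu & Li (2026) gave a general analysis of multiplicative gradient methods, under a sign condition on the gradient that (1) need not satisfy.

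Our contribution is the observation that the reversed update produces such a cancellation for (1). We are not aware of an earlier proof of the theorem along these lines.

## 3. Stable Weaver Algorithm

### 3.1. The Fixed-Point Map

Extend $\ell$ to all positive vectors by $\ell(\boldsymbol p)=\ell(\boldsymbol p/\mathbf 1^\intercal\boldsymbol p)$, so that normalization does not change its value. This adds the term $-s\log\mathbf 1^\intercal\boldsymbol p$ to the logarithm of (1). Dropping zero terms and sorting the others by sign gives

$$
\ell(\boldsymbol p)=\sum_{i\in I^+}w_i\log\boldsymbol d_i^\intercal\boldsymbol p-\sum_{i\in I^-}w_i\log\boldsymbol d_i^\intercal\boldsymbol p,\qquad w_i>0,\tag{2}
$$

where each $\boldsymbol d_i$ is a coordinate vector, one of the $\boldsymbol\delta_j$, or $\mathbf 1$. The gradient is $\boldsymbol u-\boldsymbol v$, with

$$
\boldsymbol u=\sum_{i\in I^+}\frac{w_i\boldsymbol d_i}{\boldsymbol d_i^\intercal\boldsymbol p},\qquad
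\boldsymbol v=\sum_{i\in I^-}\frac{w_i\boldsymbol d_i}{\boldsymbol d_i^\intercal\boldsymbol p}.\tag{3}
$$

On $\Theta$, in the notation of (1), these are

$$
u_k=\frac{a_k}{p_k}+\sum_{j:\,b_j>0}\frac{b_j\Delta_{kj}}{\boldsymbol\delta_j^\intercal\boldsymbol p},\qquad
v_k=s+\sum_{j:\,b_j<0}\frac{|b_j|\Delta_{kj}}{\boldsymbol\delta_j^\intercal\boldsymbol p}.\tag{4}
$$

A point $\boldsymbol p\in\Theta$ is *stationary* if $\boldsymbol u=\boldsymbol v$. This is equation (6) of Zhang & Yin (2019), and their algorithm reads as follows.

**Algorithm 1 (Stable Weaver).** From $\boldsymbol p^{(0)}\in\Theta$, iterate $\boldsymbol p^{(t+1)}=F(\boldsymbol p^{(t)})$, where

$$
F(\boldsymbol p)=\frac{\boldsymbol x}{\mathbf 1^\intercal\boldsymbol x},\qquad x_k=p_k\frac{u_k}{v_k}.
$$

### 3.2. Ascent and Convergence Properties

**Assumption 1.** *For every $k$: (i) $s>0$, or $\Delta_{kj}>0$ for some $j$ with $b_j<0$; and (ii) $a_k>0$, or $\Delta_{kj}>0$ for some $j$ with $b_j>0$.*

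By (4), this says exactly that $\boldsymbol v>\mathbf 0$ and $\boldsymbol u>\mathbf 0$. Hence $F$ is a continuous map of $\Theta$ into itself, and it fixes every stationary point.

**Theorem 1** (Zhang & Yin, 2019, Theorem 2). *Under Assumption 1, $\ell(F(\boldsymbol p))>\ell(\boldsymbol p)$ for every nonstationary $\boldsymbol p\in\Theta$.*

A second condition keeps the iterates away from the boundary of the simplex.

**Assumption 2.** *On $\Theta$, the likelihood can be written as*

$$
L(\boldsymbol p)=\kappa\prod_{m=1}^n\frac{p(C_m)}{p(A_m)},\qquad \kappa>0,\quad\varnothing\ne C_m\subseteq A_m,\tag{5}
$$

*in such a way that for all $k\ne l$, some $m$ has $C_m=\{k\}$ and $l\in A_m$.*

**Theorem 2** (Zhang & Yin, 2019, Theorem 4). *Under Assumptions 1 and 2, $\ell$ is upper compact: the set $\{\boldsymbol p\in\Theta:\ell(\boldsymbol p)\ge c\}$ is compact for each $c\in\mathbb R$. From any starting point, the sequence $\boldsymbol p^{(t)}$ has a limit point, and each of its limit points lies in $\Theta$ and is stationary.*

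After their theorem, Zhang & Yin also assert that the iterates themselves converge. This goes beyond Theorem 2 and does not follow from convergence of the likelihood values alone. For completeness, the Supplementary Material proves it with the Łojasiewicz inequality, which plays no part in Theorems 1 and 2.

**Proposition 1.** *Under Assumptions 1 and 2, the whole sequence $\boldsymbol p^{(t)}$ converges to a stationary point.*

## 4. Proofs

### 4.1. Proof of Theorem 1

Consider the update together with its reverse,

$$
x_k=p_k\frac{u_k}{v_k},\qquad y_k=p_k\frac{v_k}{u_k},
$$

so that $\boldsymbol v^\intercal\boldsymbol x=\boldsymbol u^\intercal\boldsymbol p$ and $\boldsymbol u^\intercal\boldsymbol y=\boldsymbol v^\intercal\boldsymbol p$. Put $X_i=\boldsymbol d_i^\intercal\boldsymbol x/\boldsymbol d_i^\intercal\boldsymbol p$ and $Y_i=\boldsymbol d_i^\intercal\boldsymbol y/\boldsymbol d_i^\intercal\boldsymbol p$. Since $x_ky_k=p_k^2$, the Cauchy–Schwarz inequality gives $1/X_i\le Y_i$. Using $\log z\le z-1$ and then (3),

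$$
\begin{aligned}
\ell(\boldsymbol p)-\ell(F(\boldsymbol p))
&=\sum_{I^+}w_i\log\frac1{X_i}+\sum_{I^-}w_i\log X_i\\
&\le\sum_{I^+}w_i(Y_i-1)+\sum_{I^-}w_i(X_i-1)\\
&=\boldsymbol u^\intercal(\boldsymbol y-\boldsymbol p)+\boldsymbol v^\intercal(\boldsymbol x-\boldsymbol p)=0.
\end{aligned}\tag{6}
$$

Because $\log z<z-1$ for $z\ne1$, equality forces $X_i=Y_i=1$ for all $i\in I^+$. In that case (3) gives

$$
0=\boldsymbol u^\intercal(\boldsymbol x+\boldsymbol y-2\boldsymbol p)=\sum_k\frac{p_k(u_k-v_k)^2}{v_k},
$$

so $\boldsymbol p$ is stationary. ∎

### 4.2. Proof of Theorem 2

Every ratio in (5) is at most $1$, and for $k\ne l$ one of them is at most $p_k/p_l$. Thus $L(\boldsymbol p)\le\kappa p_k/p_l$ for all $k$ and $l$. Choosing $l$ with $p_l\ge1/K$ gives

$$
\min_k p_k\ge\frac{L(\boldsymbol p)}{\kappa K}.
$$

Hence $\{\ell\ge c\}$ is a closed subset of the compact set $\{\boldsymbol p\in\Theta:\min_kp_k\ge e^c/(\kappa K)\}$, and so is compact.

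By Theorem 1, $\ell(\boldsymbol p^{(t)})$ is nondecreasing. The iterates therefore stay in the compact set $\{\ell\ge\ell(\boldsymbol p^{(0)})\}$, so limit points exist and lie in $\Theta$. Suppose $\boldsymbol p^{(t_r)}\to\boldsymbol p^*$ with $t_1<t_2<\cdots$. Then $\ell(F(\boldsymbol p^{(t_r)}))\le\ell(\boldsymbol p^{(t_{r+1})})$, and continuity gives $\ell(F(\boldsymbol p^*))\le\ell(\boldsymbol p^*)$. By Theorem 1, $\boldsymbol p^*$ is stationary. ∎

### 4.3. Variants of the Model

**Remark 1 (Lagrangian form).** Zhang & Yin extend $\ell$ beyond $\Theta$ with the term $-s(\mathbf 1^\intercal\boldsymbol p-1)$ in place of $-s\log\mathbf 1^\intercal\boldsymbol p$. The two extensions have the same values and gradients on $\Theta$, where the iterates lie.

Theorem 1 also holds for their extension and the unnormalized step $\boldsymbol p\mapsto\boldsymbol x$ from any $\boldsymbol p>\mathbf 0$, with $\boldsymbol u,\boldsymbol v$ defined by (4). The linear term contributes $s\mathbf 1^\intercal(\boldsymbol x-\boldsymbol p)$ to (6), which is exactly its share of $\boldsymbol v^\intercal(\boldsymbol x-\boldsymbol p)$, and the rest of the proof is unchanged. Dividing afterwards by $\sigma=\mathbf 1^\intercal\boldsymbol x$ adds $s(\sigma-1-\log\sigma)\ge0$ to the objective.

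**Remark 2 (Weights and penalties).** The factors in (5) may be replaced by $(\boldsymbol\alpha_m^\intercal\boldsymbol p/\boldsymbol\beta_m^\intercal\boldsymbol p)^{\omega_m}$, where $\omega_m>0$ and the vectors $\mathbf 0\le\boldsymbol\alpha_m\le\boldsymbol\beta_m$ have supports $C_m$ and $A_m$. On $\{\ell\ge c\}$ each factor is at least $e^c/\kappa$. The factor belonging to the pair $(k,l)$ then gives

$$
p_k/p_l\ge(\beta_{ml}/\alpha_{mk})(e^c/\kappa)^{1/\omega_m},
$$

and Section 4.2 proceeds as before. This covers comparisons with a fixed home advantage. It also covers the penalty $\gamma\sum_k\log p_k$, for any real $\gamma>0$, that Zhang & Yin use to enforce Assumption 2.

### 4.4. Comparison with the MM Argument

Zhang & Yin defer their detailed proofs to a supplement that we have not seen. We therefore compare with the shortest form of the MM argument known to us, which needs three estimates:

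1. For each $i\in I^+$, introduce the allocation weights $d_{ik}p_k/\boldsymbol d_i^\intercal\boldsymbol p$ and split the logarithm by Jensen's inequality.
2. Bound the terms in $I^-$ by tangents and regroup by category, obtaining
$$
\ell(\boldsymbol z)-\ell(\boldsymbol p)\ge\sum_k\big[p_ku_k\log(z_k/p_k)-v_k(z_k-p_k)\big].
$$
3. Show that this surrogate is positive at $\boldsymbol z=\boldsymbol x$, either by maximizing it or by Gibbs' inequality.

Section 4.1 needs two estimates. Cauchy–Schwarz replaces the first, with no allocation weights, and a single tangent bound handles terms of both signs. The third estimate disappears because the resulting bound is zero. The scale-invariant extension and the explicit compactness bound shorten the argument further, although they could also be used in an MM proof.

With integer counts, even the logarithms can be removed. Cauchy–Schwarz gives

$$
\frac{L(\boldsymbol p)}{L(F(\boldsymbol p))}\le\prod_{I^+}Y_i^{w_i}\prod_{I^-}X_i^{w_i}.
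$$

The last line of (6) says that these factors, counted with multiplicity, have mean $1$. Their product is then at most $1$ by the arithmetic–geometric mean inequality.

## 5. Conclusion

The ascent property of the stable weaver algorithm comes from a symmetry: the current point is the coordinatewise geometric mean of the forward and reversed updates. Using the reversed update for the numerator of the likelihood and the forward update for its denominator reduces ascent to the single calculation (6). An explicit lower bound on the coordinates then yields the convergence theorem of Zhang & Yin under their original assumptions.

## Supplementary Material: Proof of Proposition 1

We use the gradient inequality of Łojasiewicz (1965): *if $f$ is real analytic near $\boldsymbol p^*\in\mathbb R^K$, there are $\rho,B>0$ and $\theta\in(0,1)$ such that*

$$
|f(\boldsymbol p)-f(\boldsymbol p^*)|^\theta\le B\|\nabla f(\boldsymbol p)\|\qquad\text{whenever }\|\boldsymbol p-\boldsymbol p^*\|<\rho.
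$$

All norms are $L_1$ norms. The passage from (7) below to convergence is the standard finite-length argument (Absil et al., 2005; see Lange et al., 2021, for MM algorithms).

**Size of the gain.** On the compact set $S=\{\boldsymbol p\in\Theta:\ell(\boldsymbol p)\ge\ell(\boldsymbol p^{(0)})\}$, all $u_k$ and $v_k$ lie between two positive constants.

Fix $k$. By upper compactness, $\ell\to-\infty$ as $\boldsymbol p$ approaches a boundary point of $\Theta$ whose only zero coordinate is the $k$-th. The contribution of $I^-$ to (2) is bounded below on $\Theta$. Hence some $\boldsymbol d_i$ with $i\in I^+$ is supported on $\{k\}$. For this $i$ we have $1/X_i=Y_i=v_k/u_k$, and retaining its slack in (6) gives

$$
\ell(F(\boldsymbol p))-\ell(\boldsymbol p)\ge w_i\,\varphi(v_k/u_k),\qquad\varphi(z)=z-1-\log z.
$$

For $M\ge1$ and $0<z\le M$, Taylor's theorem gives $\varphi(z)\ge(z-1)^2/(2M^2)$. Choosing $k$ to maximize $|u_k-v_k|$ shows that, on $S$, the gain is at least a fixed positive multiple of $\|\nabla\ell(\boldsymbol p)\|^2$.

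**Size of the step.** Since $\|F(\boldsymbol p)-\boldsymbol x\|=|1-\mathbf 1^\intercal\boldsymbol x|\le\|\boldsymbol x-\boldsymbol p\|$, we have

$$
\|F(\boldsymbol p)-\boldsymbol p\|\le2\|\boldsymbol x-\boldsymbol p\|=2\sum_k\frac{p_k|u_k-v_k|}{v_k}.
$$

On $S$, this is at most a fixed multiple of $\|\nabla\ell(\boldsymbol p)\|$. So there is $\eta>0$ with

$$
\ell(F(\boldsymbol p))-\ell(\boldsymbol p)\ge\eta\,\|\nabla\ell(\boldsymbol p)\|\,\|F(\boldsymbol p)-\boldsymbol p\|\qquad(\boldsymbol p\in S).\tag{7}
$$

**Finite length.** Let $\boldsymbol p^*$ be a limit point, which is stationary by Theorem 2. Then $\varepsilon_t=\ell(\boldsymbol p^*)-\ell(\boldsymbol p^{(t)})$ decreases to $0$. If some $\varepsilon_t=0$, then $\boldsymbol p^{(t)}$ is stationary by Theorem 1, and the sequence is constant from there on.

Otherwise, apply the gradient inequality to (2), which is analytic on the positive orthant, and set $\eta'=(1-\theta)\eta/B$. Whenever $\|\boldsymbol p^{(t)}-\boldsymbol p^*\|<\rho$, the concavity of $z^{1-\theta}$ and (7) give

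$$
\varepsilon_t^{1-\theta}-\varepsilon_{t+1}^{1-\theta}\ge(1-\theta)\,\frac{\varepsilon_t-\varepsilon_{t+1}}{\varepsilon_t^{\theta}}\ge\eta'\,\|\boldsymbol p^{(t+1)}-\boldsymbol p^{(t)}\|.\tag{8}
$$

Choose $T$ with $\|\boldsymbol p^{(T)}-\boldsymbol p^*\|+\varepsilon_T^{1-\theta}/\eta'<\rho$. Summing (8) shows, by induction, that every later iterate stays within distance $\rho$ of $\boldsymbol p^*$, and that

$$
\sum_{t\ge T}\|\boldsymbol p^{(t+1)}-\boldsymbol p^{(t)}\|\le\varepsilon_T^{1-\theta}/\eta'.
$$

The sequence is therefore Cauchy, and its limit is $\boldsymbol p^*$. ∎
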